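\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp dimension-free bounds for the eigenvectors of matrices with separated eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study triangular matrices with a given diagonal of distinct eigenvalues and a strictly triangular part of spectral norm at most $\nu$. We find the exact worst case for the growth of an eigenvector, the condition number of an eigenvalue and the norm of the resolvent. If the eigenvalues are at least $\delta$ apart, then the condition number of the normalized eigenvector matrix is bounded in terms of $\gamma=\nu/\delta$ alone, in every dimension. As $\gamma\to\infty$, the best bound is $\exp(2\gamma+O(\log\gamma))$ for real eigenvalues and $\exp(\pi\gamma^2/\sqrt3+O(\gamma))$ for complex eigenvalues. Finally, let $A$ be any matrix whose eigenvalues are real and at least $\delta$ apart. We bound the same condition number by $\exp(\pi\|A-A^*\|/(2\delta))$ and show that no smaller function of this ratio is a bound in all dimensions.
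\end{abstract}

\section{Introduction}

Let $A\in\C^{m\times m}$ have distinct eigenvalues $\lambda_1,\dots,\lambda_m$, with right and left eigenvectors $x_j$ and $y_j$. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. The condition numbers of $\lambda_j$ and of the basis of eigenvectors are
\[
\kappa_j=\frac{\|x_j\|\|y_j\|}{|y_j^*x_j|},\qquad \kappa_V(A)=\inf_X\|X\|\|X^{-1}\|,
\]
where $X$ ranges over the eigenvector matrices of $A$. If $P_j$ is the spectral projector of $\lambda_j$, then $\kappa_j=\|P_j\|$ and
\begin{equation}\label{equ:projectors}
\Big\|\sum_j a_jP_j\Big\|\le\kappa_V(A)\max_j|a_j|
\end{equation}
for all scalars $a_j$.

Dense eigensolvers pass to a Schur form $D+N$, with $D$ diagonal and $N$ strictly triangular. They then obtain each eigenvector by substitution, starting from a component equal to one. The remaining components can be enormous, so library routines guard against overflow by estimating the growth and rescaling \cite{anderson,moon}. Mikkelsen \cite{mikkelsen} gave test matrices for such routines. Their eigenvalues are equally spaced with distance $b$, and every entry below the diagonal equals $-c$. He showed that the ratio $c/b$ governs the growth, which is unbounded as $m\to\infty$ when $c/b>1$.

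Is there a ratio that governs the growth for \emph{all} triangular matrices? His family shows that the largest entry of $N$ divided by the gap
\[
\delta=\min_{j\ne k}|\lambda_j-\lambda_k|
\]
cannot give a bound that is independent of $m$. We show that $\|N\|/\delta$ does give one, and we determine its size.

The classical estimates are those of Henrici \cite{henrici} and Smith \cite{smith}:
\begin{equation}\label{equ:classical}
\|(A-zI)^{-1}\|\le\sum_{l=0}^{m-1}\frac{\|N\|^l}{\min_k|\lambda_k-z|^{l+1}},\qquad
\kappa_j\le\Big(1+\frac{\|N\|_F^2}{(m-1)\delta^2}\Big)^{(m-1)/2}.
\end{equation}
Both can grow exponentially with $m$ while $\|N\|$ and $\delta$ stay fixed. Gil' \cite{gil} bounded $\kappa_V$ using the Frobenius norm of $N$, and Bandtlow \cite{bandtlow} bounded resolvents using Schatten norms. For generators of strongly continuous groups, Zwart \cite{zwart} proved that complete systems of eigenvectors with uniformly separated simple eigenvalues are Riesz bases. That theorem is a qualitative precursor of our results for real eigenvalues.

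This note contains three results.
\begin{enumerate}
\item For a given diagonal and a given bound on $\|N\|$, we find the exact maximum of the norm of each eigenvector, of each $\kappa_j$ and of the norm of the resolvent (Theorems \ref{thm:vector} and \ref{thm:resolvent}).
\item For an arbitrary set of distinct eigenvalues, the worst $\kappa_V$ equals an explicit product, up to a factor of the order of its squared logarithm (Theorem \ref{thm:basis}). In terms of $\gamma=\|N\|/\delta$, the logarithm of the worst $\kappa_V$ over all dimensions is asymptotic to $2\gamma$ for real eigenvalues and to $\pi\gamma^2/\sqrt3$ for complex eigenvalues (Theorem \ref{thm:gap}).
\item Every matrix with distinct real eigenvalues, triangular or not, satisfies
\[
\kappa_V(A)\le\exp\Big(\frac{\pi\|A-A^*\|}{2\delta}\Big).
\]
For each value of the exponent this is the exact supremum over all dimensions (Theorem \ref{thm:real}). The matrices that approach it extend Mikkelsen's family.
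\end{enumerate}
The tools are collected in Section \ref{sec:auxiliary}, and the theorems are proved in Section \ref{sec:main}. Section \ref{sec:dense} transfers them to upper triangular and dense matrices.

A small example shows what to expect. The columns of $X$ are eigenvectors of $L$, where
\[
L=\begin{bmatrix}1&&&&\\-6&2&&&\\&-6&3&&\\&&-6&4&\\&&&-6&5\end{bmatrix},\qquad
X=\begin{bmatrix}1&&&&\\6&1&&&\\18&6&1&&\\36&18&6&1&\\54&36&18&6&1\end{bmatrix}.
\]
By Theorem \ref{thm:vector}, no lower triangular matrix with this diagonal and $\|N\|\le6$ has a longer first eigenvector. If the diagonal is continued to $1,2,\dots,m$, then the norm of that eigenvector stays below $(\sum_{k\ge0}36^k/k!^2)^{1/2}<138$, for every $m$ and every such $N$. If only the entries of $N$ are bounded by $6$, then its last component can be $\binom{m+4}{5}$, see \cite{mikkelsen}.

\section{Auxiliary results}\label{sec:auxiliary}

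Throughout, $\nu>0$ and $D=\diag(\lambda_1,\dots,\lambda_m)$.

The first lemma is our only use of triangularity in an upper bound. Its unweighted form is the necessary condition in Lance's interpolation theorem for nest algebras \cite{lance}.

\begin{lemma}\label{lem:weights}
Let $N$ be strictly lower triangular with $\|N\|\le\nu$, and let $t_2\ge t_3\ge\dots\ge t_m\ge0$. Then every $x\in\C^m$ satisfies
\[
\sum_{k=2}^m t_k|(Nx)_k|^2\le\nu^2\sum_{k=2}^m t_k|x_{k-1}|^2.
\]
\end{lemma}

\begin{proof}
The first $l$ components of $Nx$ do not change when $x_l,\dots,x_m$ are replaced by zero. Therefore
\[
\sum_{k=2}^l|(Nx)_k|^2\le\nu^2\sum_{k=2}^l|x_{k-1}|^2,\qquad 2\le l\le m.
\]
Multiply by $t_l-t_{l+1}\ge0$, where $t_{m+1}=0$, and sum over $l$.
\end{proof}

A matrix with $m$ unit columns can have norm $\sqrt m$. For an eigenvector matrix, we can replace $m$ by the local count
\begin{equation}\label{equ:count}
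n=\max_j\sum_{k=1}^m\exp\Big(-\frac{|\lambda_j-\lambda_k|^2}{8\nu^2}\Big),\qquad 1\le n\le m.
\end{equation}
The proof uses the Fourier method of Bhatia, Davis and McIntosh \cite{bdm}. We write $\circ$ for the entrywise product.

\begin{lemma}\label{lem:bessel}
Suppose that $\|N\|\le\nu$, that $(D+N)X=XD$, and that $X$ has unit columns. Then $\|X\|\le2\sqrt n$.
\end{lemma}

\begin{proof}
Put $z_{jk}=\lambda_j-\lambda_k$ and $a=1/(16\nu^2)$, and define
\[
G=\big[e^{-a|z_{jk}|^2}\big],\qquad H_s=\big[\bar z_{jk}e^{-s|z_{jk}|^2}\big].
\]
We have $z_{jk}x_{jk}=-(NX)_{jk}$ and $1-e^{-a|z|^2}=z\int_0^a\bar ze^{-s|z|^2}ds$. Hence
\begin{equation}\label{equ:split}
X=G\circ X-\int_0^aH_s\circ(NX)\,ds.
\end{equation}
We estimate the two terms separately.
\begin{enumerate}
\item For every vector $v$, the Cauchy--Schwarz inequality gives
\[
\|(G\circ X)v\|^2\le\sum_j\Big(\sum_kg_{jk}^2\Big)\Big(\sum_k|x_{jk}|^2|v_k|^2\Big)\le n\|v\|^2.
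\]
\item Let $\zeta$ be a standard complex Gaussian variable, so that $\mathbb E|\zeta|^2=1$. Then
\[
e^{-s|z|^2}=\mathbb E\,e^{i\sqrt s(\bar\zeta z+\zeta\bar z)},\qquad
\bar ze^{-s|z|^2}=-\frac i{\sqrt s}\,\mathbb E\big[\bar\zeta e^{i\sqrt s(\bar\zeta z+\zeta\bar z)}\big],
\]
where the second identity follows from the first by applying $\partial/\partial z$. The matrix $U=\exp(i\sqrt s(\bar\zeta D+\zeta D^*))$ is unitary. For every matrix $M$ we obtain
\[
H_s\circ M=-\frac i{\sqrt s}\,\mathbb E[\bar\zeta\,UMU^*],\qquad \|H_s\circ M\|\le\frac{\|M\|}{\sqrt s}.
\]
The integral in \eqref{equ:split} therefore has norm at most $2\sqrt a\,\nu\|X\|=\|X\|/2$.
\end{enumerate}
Together these estimates give $\|X\|\le\sqrt n+\|X\|/2$.
\end{proof}

The next two lemmas serve the case of real eigenvalues. The first is a form of the classical Sturm--Hurwitz theorem, whose history is described in \cite{eremenko}. We include the standard proof.

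\begin{lemma}\label{lem:zeros}
Let $g(t)=\sum_la_l\cos(\mu_lt+\theta_l)$ be a real series, finite or infinite, with $\sum_l|a_l|<\infty$, $a_1\ne0$ and $1\le\mu_1<\mu_2<\cdots$. Then $g$ has at least $R/\pi-O(1)$ distinct zeros in $[0,R]$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Choose an integer $p\ge1$ with $\sum_{l\ge2}|a_l|(\mu_1/\mu_l)^{4p}<|a_1|$, and let
\[
g_p(t)=\sum_la_l\mu_l^{-4p}\cos(\mu_lt+\theta_l).
\]
At each extremum of its first term, $g_p$ has the sign of that term. Hence $g_p$ has at least $\mu_1R/\pi-2$ zeros in $[0,R]$. Since $g$ is the derivative of $g_p$ of order $4p$, Rolle's theorem shows that at most $4p$ zeros are lost.
\end{proof}

Bohr's inequality says that $\sup|g|\le(\pi/2)\sup|g'|$ for a trigonometric sum $g$ without frequencies in $(-1,1)$, see \cite{hormander}. We need a version in which the \emph{logarithmic} derivative is bounded. As in the classical theory, we compare with a periodic extremal function and count zeros.

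\begin{lemma}\label{lem:bohr}
Let $f(t)=M+\sum_la_l\cos(\mu_lt+\theta_l)$ be a finite real sum with all $\mu_l\ge1$. Suppose that $f>0$ and $|f'|\le\beta f$ on $\R$, where $\beta>0$. Then
\[
\frac{\pi\beta}{e^{\pi\beta}-1}\,M\le f(0)\le\frac{\pi\beta}{1-e^{-\pi\beta}}\,M.
\]
\end{lemma}

\begin{proof}
The mean $M$ of the positive trigonometric sum $f$ is positive. It suffices to prove both bounds with an arbitrary $\alpha>\beta$ in place of $\beta$.
\begin{enumerate}
\item Let $c=\pi\alpha M/(e^{\pi\alpha}-1)$ and suppose that $f(0)<c$. Let $f_0$ be the $2\pi$-periodic function that equals $ce^{\alpha|t|}$ on $[-\pi,\pi]$. Its mean is $M$, and its Fourier series converges absolutely. Thus $f-f_0$ is a nonzero series of the type in Lemma \ref{lem:zeros}. It has at least $R/\pi-O(1)$ zeros in $[0,R]$.

Since $\alpha>\beta$, the function $\log f-\log f_0$ increases strictly on $[2\pi k-\pi,2\pi k]$ and decreases strictly on $[2\pi k,2\pi k+\pi]$, for every integer $k$. Hence $f-f_0$ has at most two zeros in $[2\pi k-\pi,2\pi k+\pi]$, and it has none there if $f(2\pi k)<c$.

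The sequence $f(2\pi k)$ is almost periodic and $f(0)<c$. The integers with $f(2\pi k)<c$ therefore occur with bounded gaps. For some $\eta>0$, it follows that $f-f_0$ has at most $(1-\eta)R/\pi+O(1)$ zeros in $[0,R]$. This contradiction shows that $f(0)\ge c$.

\item Now let $c=\pi\alpha M/(1-e^{-\pi\alpha})$, and use the periodic function that equals $ce^{-\alpha|t|}$ on $[-\pi,\pi]$. Its mean is again $M$. The two directions of monotonicity are exchanged, so a period contains no zero if $f(2\pi k)>c$. The same count excludes $f(0)>c$. \qedhere
\end{enumerate}
\end{proof}

The last lemma supplies examples. Let $S\in\R^{m\times m}$ have ones on the first subdiagonal and zeros elsewhere. We use two standard facts about Toeplitz matrices with a continuous symbol. Their norms are at most the maximum modulus of the symbol, and they converge to it as $m\to\infty$.

\begin{lemma}\label{lem:toeplitz}
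Let $\varphi(z)=\sum_{k\ge1}\varphi_kz^k$ be a real polynomial and let $\psi(z)=-\sum_{k\ge1}\varphi_kz^k/k$. Then $X=e^{\psi(S)}$ is an eigenvector matrix of $L_m=\diag(1,\dots,m)+\varphi(S)$. Moreover,
\[
\tfrac12\|L_m-L_m^*\|\le\max_\theta\Big|\sum_k\varphi_k\sin k\theta\Big|,\qquad
\liminf_{m\to\infty}\kappa_V(L_m)\ge\exp\Big(2\sum_{k\text{ odd}}\frac{\varphi_k}k\Big).
\]
\end{lemma}

\begin{proof}
With $D=\diag(1,\dots,m)$ we have $DS^k-S^kD=kS^k$. It follows that
\[
DX-XD=S\psi'(S)X=-\varphi(S)X,
\]
that is, $L_mX=XD$. The first inequality holds because $(L_m-L_m^*)/(2i)$ is the Toeplitz matrix with symbol $\sum_k\varphi_k\sin k\theta$.

Let $E=\diag((-1)^j)$. Since $ES=-SE$, inequality \eqref{equ:projectors} gives
\[
\kappa_V(L_m)\ge\|XEX^{-1}\|=\|e^{\psi(S)-\psi(-S)}\|.
\]
The last matrix is Toeplitz with symbol $e^{\psi(z)-\psi(-z)}$, $|z|=1$. The value of this symbol at $z=-1$ is the asserted lower bound.
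\end{proof}

Up to a shift and a scaling, the matrices of \cite{mikkelsen} correspond to $\varphi_k=-c/b$ for all $k<m$. In that case $X=(I-S)^{-c/b}$.

\section{Main results}\label{sec:main}

Let $\cL(D,\nu)$ be the set of matrices $L=D+N$ with $N$ strictly lower triangular and $\|N\|\le\nu$. Given indices $k_1<\dots<k_p$, where $p\ge1$, let $N$ have the entry $\nu$ in the positions $(k_{i+1},k_i)$ and zeros elsewhere. We call the resulting matrix $D+N$ the \emph{chain} through these indices. It belongs to $\cL(D,\nu)$, and it is bidiagonal after a symmetric permutation.

We begin with a single eigenvector.

\begin{theorem}\label{thm:vector}
Let $\lambda_1,\dots,\lambda_m$ be distinct, fix $j$, and put $q_k=\nu^2/|\lambda_k-\lambda_j|^2$ for $k\ne j$. Define
\begin{align*}
h_{m+1}&=0,& h_k&=\max\{h_{k+1},\,q_k(1+h_{k+1})\},& k&=m,\dots,j+1,\\
h_0&=0,& h_k&=\max\{h_{k-1},\,q_k(1+h_{k-1})\},& k&=1,\dots,j-1.
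\end{align*}
For $L\in\cL(D,\nu)$, let $x$ be the eigenvector for $\lambda_j$ whose $j$th component is one. Then
\[
\max_{L\in\cL(D,\nu)}\|x\|^2=1+h_{j+1},\qquad
\max_{L\in\cL(D,\nu)}\kappa_j^2=(1+h_{j-1})(1+h_{j+1}).
\]
A single chain attains both maxima.
\end{theorem}

\begin{proof}
The components of $x$ satisfy $x_k=0$ for $k<j$ and $|(Nx)_k|^2=\nu^2|x_k|^2/q_k$ for $k>j$. Apply Lemma \ref{lem:weights} to the rows and columns $j,\dots,m$, with the weights $h_{j+1}\ge\dots\ge h_m$. This gives
\[
\sum_{k>j}(1+h_{k+1})|x_k|^2\le\sum_{k>j}\frac{h_k}{q_k}|x_k|^2\le\sum_{k>j}h_k|x_{k-1}|^2.
\]
After cancelling the terms common to both ends, we are left with $\sum_{k>j}|x_k|^2\le h_{j+1}$.

By backward induction, $h_{j+1}$ is the maximum of
\begin{equation}\label{equ:subsequence}
q_{k_1}+q_{k_1}q_{k_2}+\dots+q_{k_1}q_{k_2}\cdots q_{k_p}
\end{equation}
over all sequences $j<k_1<\dots<k_p\le m$, including the empty one. For the chain through $j,k_1,\dots,k_p$ we have $|x_{k_i}|^2=q_{k_1}\cdots q_{k_i}$. So the bound on $\|x\|$ is attained.

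Let $y$ be the left eigenvector whose $j$th component is one. Its components vanish for $k>j$, so $y^*x=1$ and $\kappa_j=\|x\|\|y\|$. The argument above, applied to $L^*$ with its rows and columns reversed, shows that the maximum of $\|y\|^2$ is $1+h_{j-1}$. It is attained by a chain that ends at $j$. Now $x$ depends only on the rows and columns $j,\dots,m$, and $y$ only on the rows and columns $1,\dots,j$. Joining the two chains at $j$ therefore attains both bounds.
\end{proof}

\begin{remark}
Given any upper bound $\nu$ for $\|N\|$, the recurrences bound all $m$ eigenvectors in $O(m^2)$ operations. No test that uses only $D$ and $\nu$ can give smaller bounds on their norms.

Rounding errors are easily included. If the exponent range is unbounded, then substitution solves exactly a system whose coefficients have relative errors at most $\eta=O(mu)$, where $u$ is the unit roundoff \cite[Chapter 8]{higham}. The perturbed strictly triangular part has norm at most $(1+\eta\sqrt m)\nu$. For $\eta<1$, the bound on $\|x\|$ thus holds for the computed vector once every $q_k$ is multiplied by $(1+\eta\sqrt m)^2/(1-\eta)^2$.
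\end{remark}

Chains are also extremal for linear systems with arbitrary right-hand sides. Here the eigenvalues need not be distinct. The recurrence below is of the differential qd type \cite{fernando}, with an added minimum.

\begin{theorem}\label{thm:resolvent}
Let $z\in\C$ and suppose that $d_k=|\lambda_k-z|>0$ for all $k$. Let $\rho$ be the maximum of $\|(L-zI)^{-1}\|$ over $L\in\cL(D,\nu)$.
\begin{enumerate}
\item Given $\sigma>0$, put $t_1=\infty$ and compute
\[
s_k=\frac{d_k^2}{1+1/t_k}-\sigma^2,\qquad t_{k+1}=\min\{t_k,\,s_k/\nu^2\},\qquad k=1,\dots,m,
\]
stopping as soon as some $s_k\le0$. If all $s_k$ are positive, then $\rho\le1/\sigma$. Otherwise some chain satisfies $\|(L-zI)^{-1}\|\ge1/\sigma$.
\item The maximum $\rho$ is attained by a chain.
\item If $d_{(1)}\le\dots\le d_{(m)}$ are the distances in increasing order, then
\[
\rho\le\sum_{l=0}^{m-1}\frac{\nu^l}{d_{(1)}d_{(2)}\cdots d_{(l+1)}}.
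\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $a,w\in\C$ and $t>0$ we have the identity
\begin{equation}\label{equ:square}
|a+w|^2=\frac{|a|^2}{1+1/t}-t|w|^2+\frac{|a+(1+t)w|^2}{1+t}.
\end{equation}
\begin{enumerate}
\item Suppose that all $s_k$ are positive. Let $L\in\cL(D,\nu)$ and $x\in\C^m$. In each row $k\ge2$, use \eqref{equ:square} with $a=(\lambda_k-z)x_k$, $w=(Nx)_k$ and $t=t_k$. Since $(Nx)_1=0$, we get
\[
\|(L-zI)x\|^2-\sigma^2\|x\|^2\ge\sum_{k=1}^ms_k|x_k|^2-\sum_{k=2}^mt_k|(Nx)_k|^2.
\]
The $t_k$ are positive and nonincreasing, and $\nu^2t_{k+1}\le s_k$. By Lemma \ref{lem:weights}, the right-hand side is nonnegative. Hence $\rho\le1/\sigma$.

Suppose instead that the recurrence stops at the index $p$. Let $J$ consist of $p$ and of all $k<p$ with $t_{k+1}=s_k/\nu^2$. Then $1\in J$. The value of $t$ does not change at the other indices, so $\nu^2t_{k'}=s_k$ whenever $k<k'$ are consecutive members of $J$.

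Let $L$ be the chain through $J$. Define a vector $x$ supported on $J$ by $x_1=1$ and
\[
(\lambda_{k'}-z)x_{k'}=-(1+t_{k'})\nu x_k
\]
for consecutive $k<k'$ in $J$. In these rows the last term of \eqref{equ:square} vanishes, and the rows outside $J$ contribute nothing. The sum telescopes to
\[
\|(L-zI)x\|^2-\sigma^2\|x\|^2=s_p|x_p|^2\le0.
\]
Thus $\|(L-zI)^{-1}\|\ge1/\sigma$.

\item Let $\rho_0$ be the maximum over the finitely many chains. If $1/\sigma>\rho_0$, then the second alternative of part 1 is impossible, and so $\rho\le1/\sigma$. Hence $\rho=\rho_0$.

\item Put $F=(D-zI)^{-1}$, so that $(L-zI)^{-1}=\sum_{l<m}(-FN)^lF$. For a chain, the $l$th term has at most one nonzero entry in each row and column. The modulus of such an entry is $\nu^l$ divided by a product of $l+1$ distances with distinct indices. The claim now follows from part 2. \qedhere
\end{enumerate}
\end{proof}

Part 3 is Henrici's bound in \eqref{equ:classical}, with each power of the smallest distance replaced by a product of successive distances.

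We turn to the whole basis of eigenvectors. Let $\Lambda=\{\lambda_1,\dots,\lambda_m\}$ be a set of $m$ distinct complex numbers, let $n$ be given by \eqref{equ:count}, and put
\[
\omega=\max_j\prod_{k\ne j}\max\Big\{1,\frac\nu{|\lambda_k-\lambda_j|}\Big\}.
\]
Let $K(\Lambda,\nu)$ be the supremum of $\kappa_V(L)$ over $L\in\cL(D,\nu)$ and over all orderings of $\Lambda$ on the diagonal.

\begin{theorem}\label{thm:basis}
Let $L\in\cL(D,\nu)$ have distinct eigenvalues, and let $X$ be its eigenvector matrix with unit columns. Then
\begin{equation}\label{equ:basis}
\|X\|\|X^{-1}\|\le4n\max_j\kappa_j\le8n^2\omega.
\end{equation}
Moreover, there is an absolute constant $C$ such that
\[
\omega\le K(\Lambda,\nu)\le C\omega\log^2(2\omega).
\]
\end{theorem}

\begin{proof}
There are four steps.
\begin{enumerate}
\item Let $Y$ be the matrix of unit left eigenvectors, so that $(D^*+N^*)Y=YD^*$. By Lemma \ref{lem:bessel}, both $X$ and $Y$ have norm at most $2\sqrt n$. The matrix $Y^*X$ is diagonal with entries of modulus $1/\kappa_j$, and $X^{-1}=(Y^*X)^{-1}Y^*$. This proves the first inequality in \eqref{equ:basis}.

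\item Fix $j$ and use the notation of Theorem \ref{thm:vector}. Let $r_+$ be the number of indices $k>j$ with $q_k>1/4$, and let $Q_+=\prod_{k>j}\max\{1,q_k\}$. A product of $l$ factors in \eqref{equ:subsequence} is at most $Q_+$. If $l>r_+$, it is at most $4^{r_+-l}Q_+$. Therefore
\begin{equation}\label{equ:growth}
\|x\|^2\le(r_++4/3)Q_+.
\end{equation}
The left eigenvector obeys the same bound with the quantities $r_-$ and $Q_-$ formed from the indices $k<j$. We have $Q_+Q_-\le\omega^2$. Each eigenvalue within $2\nu$ of $\lambda_j$ contributes at least $e^{-1/2}$ to the sum in \eqref{equ:count}, so $r_++r_-+1\le\sqrt e\,n$. It follows that
\[
\kappa_j\le\Big(\frac{r_++r_-}2+\frac43\Big)\omega\le\Big(\frac{\sqrt e}2n+\frac56\Big)\omega\le2n\omega.
\]

\item Choose an eigenvalue that attains the maximum in the definition of $\omega$. Place it first, and form the chain through it and all eigenvalues within distance $\nu$ of it. Its eigenvector has first component one and a component of modulus $\omega$. Hence $\kappa_V\ge\kappa_1\ge\omega$ for this chain.

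\item Partition the plane into squares of side $\nu/3$. Their diameter is less than $\nu/2$, so a square with $p$ eigenvalues forces $\omega\ge2^{p-1}$. Every square therefore contains at most $\log_2(2\omega)$ eigenvalues. The suprema of the Gaussian weight in \eqref{equ:count} over the squares have a sum bounded by an absolute constant. Thus $n=O(\log(2\omega))$, and the upper bound on $K(\Lambda,\nu)$ follows from \eqref{equ:basis}. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The first inequality in \eqref{equ:basis} replaces $m$ by $4n$ in the familiar bound $\kappa_V\le m\max_j\kappa_j$. In passing from individual projectors to the whole basis, it resembles Carleson's interpolation theorem \cite{carleson}.

A factor of order $n$ is necessary. Let $\Lambda$ be $\nu/4$ times the $m$th roots of unity, and take the chain through all indices. Every $q_k$ is at least $4$, so \eqref{equ:subsequence} gives $\kappa_j\le4\omega/3$. The $(m,1)$ entry of every $P_j$ has modulus $\omega$. By \eqref{equ:projectors}, we have $\kappa_V\ge m\omega\ge\frac34n\max_j\kappa_j$.
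\end{remark}

We can now answer the question from the introduction. For $\mathbb F=\R$ or $\mathbb F=\C$, let $K_{\mathbb F}(\gamma)$ be the supremum of $\kappa_V(D+N)$ over the lower triangular matrices of all dimensions $m\ge2$ that have distinct diagonal entries in $\mathbb F$ and satisfy $\|N\|\le\gamma\delta$.

\begin{theorem}\label{thm:gap}
For every $\gamma>0$, the number $K_\C(\gamma)$ is finite and
\[
e^{2\gamma}\le K_\R(\gamma)\le8(1+6\gamma)^2e^{2\gamma}.
\]
As $\gamma\to\infty$,
\[
\log K_\C(\gamma)=\frac\pi{\sqrt3}\gamma^2+O(\gamma).
\]
The upper bounds hold for the eigenvector matrix with unit columns.
\end{theorem}

\begin{proof}
After scaling, we may take $\delta=1$ and $\nu=\gamma$.
\begin{enumerate}
\item Let the eigenvalues be real. The $k$th neighbor on either side of an eigenvalue is at distance at least $k$. Hence
\[
\omega\le\Big(\max_{p\ge0}\frac{\gamma^p}{p!}\Big)^2\le e^{2\gamma},\qquad
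n\le\sum_{k\in\mathbb Z}e^{-k^2/(8\gamma^2)}\le1+\sqrt{8\pi}\,\gamma\le1+6\gamma.
\]
The upper bound follows from \eqref{equ:basis}. The lower bound is Lemma \ref{lem:toeplitz} with $\varphi(z)=\gamma z$.

\item Let the eigenvalues be complex. We use Oler's inequality \cite{oler,folkman}: a compact convex planar set of area $a$ and perimeter $p$ contains at most $2a/\sqrt3+p/2+1$ points with mutual distances at least one. Fix $j$, and let $Z(r)$ count the other eigenvalues within distance $r$ of $\lambda_j$. Then $Z(r)\le2\pi r^2/\sqrt3+\pi r$. Consequently
\[
\sum_{k\ne j}\log\max\Big\{1,\frac\gamma{|\lambda_k-\lambda_j|}\Big\}=\int_0^\gamma\frac{Z(r)}r\,dr\le\frac\pi{\sqrt3}\gamma^2+\pi\gamma
\]
and
\[
\sum_ke^{-|\lambda_k-\lambda_j|^2/(8\gamma^2)}=1+\int_0^\infty Z(r)\frac r{4\gamma^2}e^{-r^2/(8\gamma^2)}\,dr=O(1+\gamma^2).
\]
Inequality \eqref{equ:basis} now gives finiteness and the upper bound.

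\item For $\gamma\ge1$, let $\Lambda$ consist of the points of the lattice $\mathbb Z+e^{i\pi/3}\mathbb Z$ of modulus at most $\gamma$, and take $\lambda_j=0$. The Voronoi cells of this lattice have area $\sqrt3/2$ and circumradius less than one. For $1\le r\le\gamma$, the cells centered in the disc of radius $r$ cover the disc of radius $r-1$. Thus $Z(r)+1\ge2\pi(r-1)^2/\sqrt3$. Integrating $Z(r)/r$ gives $\log\omega\ge\pi\gamma^2/\sqrt3-O(\gamma)$, and $K_\C(\gamma)\ge\omega$ by Theorem \ref{thm:basis}. \qedhere
\end{enumerate}
\end{proof}

The same lattice appears in a different extremal problem. It gives the asymptotically \emph{best} conditioned eigenvectors in the sense of Beltr\'an, B\'etermin, Grabner and Steinerberger \cite{beltran}.

\begin{remark}
For real eigenvalues, these bounds locate the onset of overflow closely. Double precision numbers end at about $e^{709.8}$. If $\gamma\le350$, then \eqref{equ:growth} gives
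\[
\|x\|\le(4\gamma+4/3)^{1/2}e^{2\gamma}<e^{704}
\]
for the exact eigenvectors in every dimension. If $\gamma=360$, then the chain with the diagonal $0,\pm1,\dots,\pm360$ has an eigenvector component of modulus $(360^{360}/360!)^2>e^{712}$.
\end{remark}

For real eigenvalues we can measure nonnormality by the distance $\frac12\|A-A^*\|$ to the Hermitian matrices. This distance is at most $\|N\|$, and no Schur form is needed to define it. With this measure the extremal problem has an exact solution.

\begin{theorem}\label{thm:real}
Let $A\in\C^{m\times m}$ have $m$ real eigenvalues with mutual distances at least $\delta>0$. Suppose that $\frac12\|A-A^*\|\le\gamma\delta$, where $\gamma>0$. Let $X$ be the eigenvector matrix with unit columns. Then every $v\in\C^m$ satisfies
\begin{equation}\label{equ:frame}
\frac{2\pi\gamma}{e^{2\pi\gamma}-1}\|v\|^2\le\|Xv\|^2\le\frac{2\pi\gamma}{1-e^{-2\pi\gamma}}\|v\|^2.
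\end{equation}
In particular,
\[
\kappa_V(A)\le\|X\|\|X^{-1}\|\le e^{\pi\gamma}.
\]
For every $\gamma>0$, the supremum of $\kappa_V(A)$ over these matrices in all dimensions equals $e^{\pi\gamma}$. This remains true if $A$ is required to be real and lower triangular.
\end{theorem}

\begin{proof}
After scaling, we may take $\delta=1$.
\begin{enumerate}
\item Let $v\ne0$, let $x_j$ be the columns of $X$, and define
\[
w(t)=e^{itA}Xv=\sum_jv_je^{i\lambda_jt}x_j,\qquad f(t)=\|w(t)\|^2.
\]
Then $f$ is a positive finite trigonometric sum with $f(0)=\|Xv\|^2$. Its constant term is $\|v\|^2$, and its other frequencies $|\lambda_j-\lambda_k|$ are at least one. Moreover,
\[
|f'(t)|=|w(t)^*(A-A^*)w(t)|\le2\gamma f(t).
\]
Lemma \ref{lem:bohr} with $\beta=2\gamma$ gives \eqref{equ:frame}. The ratio of the two constants in \eqref{equ:frame} is $e^{2\pi\gamma}$, so $\|X\|\|X^{-1}\|\le e^{\pi\gamma}$.

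\item Fix an integer $p\ge2$. In Lemma \ref{lem:toeplitz}, choose
\[
\varphi_k=\frac{4\gamma}{\pi k}\Big(1-\frac kp\Big)\quad\text{for odd }k<p,
\]
and $\varphi_k=0$ otherwise. Then $\sum_k\varphi_k\sin k\theta$ is a Fej\'er mean of $\gamma\operatorname{sign}(\sin\theta)$, so its modulus is at most $\gamma$. The real lower triangular matrices $L_m$ therefore satisfy the hypotheses. As $p\to\infty$,
\[
2\sum_{k\text{ odd}}\frac{\varphi_k}k\longrightarrow\frac{8\gamma}\pi\sum_{k\text{ odd}}\frac1{k^2}=\pi\gamma.
\]
Taking first $p$ and then $m$ large brings $\kappa_V(L_m)$ arbitrarily close to $e^{\pi\gamma}$. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}
In the last construction, $\|N\|$ tends to $\varphi(1)$ as $m\to\infty$, and $\varphi(1)\to\infty$ as $p\to\infty$. Theorem \ref{thm:real} thus covers families for which $\|N\|/\delta$ is unbounded, and it does not follow from Theorem \ref{thm:gap}.
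\end{remark}

\section{Upper triangular and dense problems}\label{sec:dense}

Reversing the order of the rows and columns is a unitary similarity that exchanges lower and upper triangular matrices. All of our results therefore hold for upper triangular matrices, with the indices read backward.

The numbers $\kappa_j$ and $\kappa_V$ and the norm of the resolvent are invariant under every unitary similarity. Their bounds thus apply to a dense matrix $A$, where $\nu$ may be taken from any complex Schur form of $A$. The smallest such $\nu$ is Henrici's departure from normality in the spectral norm.

The usual consequences of a bound on $\kappa_V$ now hold independently of the dimension. For example, let $A$ satisfy the hypotheses of Theorem \ref{thm:real}. By the Bauer--Fike theorem, every eigenvalue of $A+E$ lies within $e^{\pi\gamma}\|E\|$ of an eigenvalue of $A$. By \eqref{equ:projectors}, every function $g$ on the spectrum satisfies
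\[
\|g(A)\|\le e^{\pi\gamma}\max_j|g(\lambda_j)|.
\]
The constant in the last inequality is optimal, because the lower bound in Lemma \ref{lem:toeplitz} comes from the function $g(j)=(-1)^j$.

\section{Conclusion}

Once the eigenvalue gap and the spectral norm of the strictly triangular part are fixed, increasing the dimension cannot make the eigenvectors arbitrarily large or arbitrarily ill-conditioned. For a given diagonal, chains produce the fastest growth that this norm permits, so they are the extreme test cases for robust solvers. For real eigenvalues and a given distance to the Hermitian matrices, a Toeplitz extension of Mikkelsen's family approaches the exact bound $e^{\pi\gamma}$.

These are worst-case results, and they can be pessimistic for an individual matrix. We have not determined the lower-order factors in Theorem \ref{thm:gap}.

\end{document}
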